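\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\adj}{\operatorname{adj}}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumptions}[equation]{Assumptions}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}{Question}

\title{Tridiagonalization of random band matrices of fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the local limit of the tridiagonal matrix obtained by Householder or Lanczos reduction of a real symmetric $N\times N$ random band matrix. The half-width $W\ge2$ is fixed. The entries are independent, identically distributed along each diagonal, and have densities lying between two Gaussian functions. Around row $k$, with $k\to\infty$ and $N-Wk\to\infty$, the tridiagonal entries converge in law to an explicit stationary sequence. Its law depends only on the ratio of the density of states to the inverse localization length. It is a generalized Gibbs ensemble of the Toda lattice, whose pressure is half the mean localization length. At rows $k\sim sN$, for all but countably many $s\in(0,1)$, the same result holds with an explicit part of the spectrum removed.
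\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Every real symmetric matrix can be made tridiagonal by an orthogonal change of basis that fixes the first basis vector. Householder reflections and the Lanczos recursion both compute this form. For the Gaussian orthogonal ensemble, Trotter \cite{Tr} and Dumitriu and Edelman \cite{DE} identified the outcome. Its entries are independent, with Gaussian variables on the diagonal and $\chi_{N-1},\dots,\chi_1$ next to it. Other rotation invariant ensembles also give an explicit density; see \cite{KRV}. Without rotation invariance, each new entry is a complicated function of the original matrix.

Popescu \cite{P09} introduced general tridiagonal models with independent entries as a step towards these dependent ones. He singled out band matrices, especially those of growing width, as a case where the reduction should reveal new phenomena. Babet and Popescu \cite{BP} continue this program. They describe tridiagonal models through the limit laws of finite windows, and observe that these stationary laws hold more information than the limiting spectral distribution. This raises a basic question: which stationary law, if any, does the reduction of a band matrix produce? We answer it for every fixed width.

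Fluctuations of Lanczos coefficients beyond the invariant case have mainly been studied for few steps. For sample covariance matrices, Paquette and Trogdon \cite{PT} treat a fixed number of steps, and Ding and Trogdon \cite{DT} reach $N^{1/6-\varepsilon}$ steps. Garza-Vargas and Kulkarni \cite{GK} prove concentration for $O(\log N)$ steps from a random starting vector. See \cite{BMW} for the physics point of view. In those settings the coefficients are close to deterministic values. For band matrices of fixed width we find fluctuations of order one, and we follow them to rows proportional to $N$.

Three other subjects enter. Eigenvectors of these band matrices are exponentially localized \cite{Sc,MS}. The eigenvalues found by a long Lanczos run are described by a constrained equilibrium problem, due to Rakhmanov, Dragnev and Saff, and Kuijlaars \cite{Ra,DS,Ku}; equation \eqref{eq:us} below is a version of it. Finally, the limit laws belong to the generalized Gibbs ensembles of the Toda lattice, studied by Spohn \cite{Sp} and by Guionnet and Memin \cite{GM}. Our view of eigenvalues as particles with logarithmic interaction is close to Aggarwal's description of that lattice \cite{Ag}, although no time evolution occurs here.

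\subsection{Preliminaries}

A \emph{Jacobi matrix} is a symmetric tridiagonal matrix with diagonal entries $a_1,\dots,a_N$ and positive off-diagonal entries $b_1,\dots,b_{N-1}$. If $e_1$ is cyclic for a symmetric matrix $H$, there is a unique Jacobi matrix $O^THO$ with $O$ orthogonal and $Oe_1=e_1$. This is the \emph{tridiagonalization} of $H$. The two matrices have the same spectral measure at $e_1$.

We next construct the limit laws. A \emph{configuration} is a family $(\lambda_j,t_j)\in\R^2$, with distinct $\lambda_j$, indexed by an interval of integers containing $-1$ and $0$. For a finite set $A$ of indices, let $\Delta(A)$ be the Vandermonde product of $(\lambda_i)_{i\in A}$, and let $\lambda(A)=\sum_{i\in A}\lambda_i$. For finite sets $A$ of negative indices and $B$ of nonnegative indices, put
\[
\omega(A,B)=\prod_{i\in A}e^{t_i}(1+\lambda_i^2)\prod_{j\in B}e^{-t_j}(1+\lambda_j^2)\,
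\frac{\Delta(A)^2\Delta(B)^2}{\prod_{i\in A,\,j\in B}(\lambda_i-\lambda_j)^2}.
\]
The configuration is \emph{optimal} if $\omega(A,B)\le1$ whenever $|A|=|B|$. Its \emph{coefficients} $\mathsf a_q\in\R$ and $\mathsf b_q>0$ are defined by
\begin{gather}
\tau_q(\theta)=\sum_{|B|-|A|=q}\omega(A,B)\,e^{\theta(\lambda(B)-\lambda(A))},\notag\\
\mathsf a_q=\Bigl(\log\frac{\tau_q}{\tau_{q-1}}\Bigr)'(0),\qquad
\mathsf b_q^2=\frac{\tau_{q+1}(0)\tau_{q-1}(0)}{\tau_q(0)^2}.\label{eq:coef}
\end{gather}
Adding a constant to all $t_j$ changes neither optimality nor the coefficients.

\begin{definition}[The law $\G_n$]
A bounded function $n\ge0$ on $\R$ is \emph{admissible} if $P:=\int n>0$ and $\int e^{c\lambda^2}n(\lambda)\,d\lambda<\infty$ for some $c>0$. In the \emph{free configuration}, indexed by $\Z$, the $\lambda_j$ have density $n/P$, the spacings $t_j-t_{j-1}$ are exponential with rate $P$, all these variables are independent, and $t_0=0$. We denote by $\G_n$ the law of $(\mathsf a_q,\mathsf b_q)_{q\in\Z}$ for the free configuration conditioned to be optimal.
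\end{definition}

Lemma~\ref{l:conv} shows that the sums converge and that the conditioning event has positive probability.

\subsection{Main result}

Let $H=(H_{xx'})_{1\le x,x'\le N}$ be real symmetric.

\begin{assumptions}\label{ass}
There are an integer $W\ge2$ and densities $p_0,\dots,p_W$, not depending on $N$, such that:
\begin{itemize}
\item[(H1)] $H_{xx'}=0$ for $|x-x'|>W$, and the entries $H_{x,x+i}$, $0\le i\le W$, are independent with densities $p_i$;
\item[(H2)] $C^{-1}e^{-Ct^2}\le p_i(t)\le Ce^{-t^2/C}$ for some $C$ and all $i,t$.
\end{itemize}
\end{assumptions}

Gaussian band matrices are the main example. Almost surely $e_1$ is cyclic, and from now on $a_k,b_k$ are the entries of the tridiagonalization of $H$. Let $\rho$ be the density of the limiting spectral distribution of $H$, and let
\[
\gamma(\lambda)=-\lim_{N\to\infty}\frac1N\,\E\log\bigl|(H-\lambda)^{-1}(1,N)\bigr|
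\]
be the inverse localization length. Section~\ref{s:band} shows that both exist and that $\rho/(2\gamma)$ is admissible. Convergence of sequences always means convergence of their finite-dimensional laws.

\begin{theorem}\label{main}
Under Assumptions~\ref{ass}, put $n=\rho/(2\gamma)$.
\begin{enumerate}
\item If $k\to\infty$ and $N-Wk\to\infty$, then
\[
(a_{k+q},b_{k+q})_{q}\Rightarrow\G_n .
\]
\item For each $s\in(0,1)$ there is a unique function $u_s$ on $\R$ such that
\begin{equation}\label{eq:us}
u_s(\lambda)=\mathrm{const}+2\int\log|\lambda-\lambda'|\,\nu_s(\lambda')\,d\lambda',
\quad \nu_s=\min(\rho,nu_s^+),\quad\int\nu_s=s .
\end{equation}
Put $n_s=n\,\ind\{u_s<2\gamma\}$. For all but countably many $s\in(0,1)$, if $k/N\to s$, then
\[
(a_{k+q},b_{k+q})_{q}\Rightarrow\G_{n_s}.
\]
\end{enumerate}
\end{theorem}

The limits are stationary, since $k$ may be replaced by $k+1$. By dominated convergence, the window around a uniformly chosen row converges to $\int_0^1\G_{n_s}\,ds$. The next theorem describes these laws in terms of the matrix entries.

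\begin{theorem}[Gibbs form of the limit]\label{gibbs}
Let $n$ be admissible, let $P=\int n$, and put
\[
V(\lambda)=-\log n(\lambda)+2\int\log|\lambda-\lambda'|\,n(\lambda')\,d\lambda'\in(-\infty,\infty].
\]
\begin{enumerate}
\item Let $J$ be the Jacobi matrix of size $2M$ with density proportional to
\begin{equation}\label{eq:tent}
e^{-\operatorname{Tr}V(J)}\prod_{|q|<M}b_{M+q}^{\,2P(1-|q|/M)-1}.
\end{equation}
As $M\to\infty$, its entries around row $M$ converge to $\G_n$.
\item For some $c\in(0,\infty)$, $\G_n(\mathsf b_0\le\varepsilon)\sim c\,\varepsilon^{2P}$ as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}

Part (1) is the sense in which $\G_n$ is the generalized Gibbs ensemble with potential $V$ and pressure $P$. The slow variation of the pressure, and the equation linking $V$ to $n$, are taken from \cite{Sp}. In Theorem~\ref{main}(1) the exponent in part (2) is
\[
2P=\int\frac{\rho(\lambda)}{\gamma(\lambda)}\,d\lambda .
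\]
Thus, near zero, an off-diagonal entry behaves like a $\chi$ variable whose number of degrees of freedom is the mean localization length of the band matrix.

\medskip
\noindent\textbf{Structure of the paper.}
The entries near row $k$ are determined by the atoms of the spectral measure whose logarithmic weights lie near a random curve. The difficulty is that this curve depends on all the atoms. Section~\ref{s:lim} sets up this picture, proves Theorem~\ref{gibbs}, and shows that the curve is stable. Section~\ref{s:band} controls the atoms of a band matrix under a change of a few entries. Section~\ref{s:count} counts the atoms near the curve. Section~\ref{s:weak} shows that rare, almost decoupled sites move these atoms independently of one another, and completes the proof of Theorem~\ref{main}.

\section{The stationary tridiagonal model}\label{s:lim}

\subsection{From atoms to matrix entries}

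Let $\sum_{j=1}^Ne^{-y_j}\delta_{\lambda_j}$ be a multiple of the spectral measure of a Jacobi matrix at $e_1$. We say that the atom $j$ has \emph{node} $\lambda_j$, \emph{height} $y_j$, and \emph{dual height}
\[
y_j^*=-y_j+2\sum_{l\ne j}\log|\lambda_j-\lambda_l| .
\]
A set $S$ of atoms has weight $w(S)=\Delta(S)^2\prod_{j\in S}e^{-y_j}$. With $D_k(\theta)=\sum_{|S|=k}w(S)e^{\theta\lambda(S)}$, Heine's formulas \cite[Chapter~II]{Sz} give
\[
b_k^2=D_{k+1}(0)D_{k-1}(0)/D_k(0)^2,\qquad a_1+\dots+a_k=(\log D_k)'(0).
\]
For any set $S$ put
\begin{equation}\label{eq:eps}
\epsilon_j(S)=y_j-2\sum_{l\in S,\,l\ne j}\log|\lambda_j-\lambda_l|
=-y_j^*+2\sum_{l\notin S,\,l\ne j}\log|\lambda_j-\lambda_l| .
\end{equation}
Let $t_j=\epsilon_j(S)-\log(1+\lambda_j^2)$ for $j\in S$, and $t_j=\epsilon_j(S)+\log(1+\lambda_j^2)$ for $j\notin S$. Give the members of $S$ negative indices and the other atoms nonnegative indices. This is the \emph{configuration of $S$}. Unless stated otherwise, each group is listed in increasing order of $t_j$.

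Expanding the Vandermonde product gives $\omega(A,B)=w((S\setminus A)\cup B)/w(S)$. Hence
\begin{equation}\label{eq:heine}
(a_{k+q},b_{k+q})=(\mathsf a_q,\mathsf b_q)\qquad\text{for every set $S$ with }|S|=k .
\end{equation}
A \emph{ground set} is a set of maximal weight among those of size $k$. Thus $S$ is a ground set exactly when its configuration is optimal. Since $\omega(\{i\},\{j\})\ge e^{t_i-t_j}$, optimality forces $t_i\le t_j$ for $i<0\le j$.

Normalize configurations by $t_0=0$, and put
\[
\Theta_{ij}=e^{t_i-t_j+|\lambda_i|+|\lambda_j|}(\lambda_i-\lambda_j)^{-2},\qquad i<0\le j,
\]
with $\Theta_{ij}=0$ if an index is absent. Random configurations converge \emph{strongly} if their coordinates and the array $\Theta\in\ell^1$ converge jointly in law. Convergence of the coordinates is strong as soon as, for some $\sigma\in(0,1)$ and uniformly along the sequence,
\begin{equation}\label{eq:theta}
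\E\,\Theta_{ij}^\sigma\le Ce^{-c(j-i)} .
\end{equation}
The free configuration satisfies \eqref{eq:theta}.

\begin{lemma}\label{l:conv}
\begin{enumerate}
\item If $\Theta\in\ell^1$, the coefficients \eqref{eq:coef} are well defined. Strong convergence implies convergence in law of the coefficients and of $\tau_0(0)$.
\item The free configuration is optimal with positive probability. If random configurations converge strongly to it, then the probabilities of optimality converge, and strong convergence persists after conditioning on optimality.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|\theta|\le1/2$ and $i<0\le j$, put $v_i^2=e^{t_i-\theta\lambda_i}(1+\lambda_i^2)$, $v_j^2=e^{-t_j+\theta\lambda_j}(1+\lambda_j^2)$, and
\[
\mathcal M_{ji}=v_iv_j/(\lambda_j-\lambda_i).
\]
For $q\ge0$, append to $\mathcal M$ the columns $(v_j\lambda_j^p)_j$, $0\le p<q$. By the Cauchy--Vandermonde determinant, the terms of $\tau_q(\theta)$ are the squares of the minors that use all the appended columns. For $q<0$, append rows instead.

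We have $\mathcal M_{ji}^2\le C\Theta_{ij}$. The squares of the appended entries are bounded by multiples of $\Theta_{-1,j}$ or $\Theta_{i,0}$, with factors depending continuously on the coordinates of index $-1$ and $0$. So the augmented matrix is continuous, in Hilbert--Schmidt norm, as a function of the coordinates and of $\Theta\in\ell^1$. The map $X\mapsto\bigoplus_p\bigwedge^pX$ is continuous for this norm. Hence the terms of $\tau_q(\theta)$ converge in $\ell^1$. Taking $\theta=\pm1/2$ also controls the derivative at zero. This proves (1).

In the free configuration, fix everything except the central spacing, and put $x=e^{t_{-1}}$. Then $\omega(A,B)$ is proportional to $x^{|A|}$. For small $x$ we have $\|\mathcal M\|\le1$ at $\theta=0$, and the configuration is optimal. Moreover $\sup_{|A|=|B|\ge1}\omega(A,B)$ is strictly increasing in $x$, so it equals $1$ with probability zero. This supremum is continuous under strong convergence, which proves (2).
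\end{proof}

\subsection{The Gibbs description}

\begin{proof}[Proof of Theorem~\ref{gibbs}]
(1) By the Jacobian computed in \cite{DE}, the measure $\prod da_j\prod db_j/b_j$ is a constant multiple of Lebesgue measure in the nodes and in the heights modulo a common shift. Pass to the configuration of the ground set of size $M$. For fixed nodes and a fixed set, $y\mapsto t$ is a translation. So we obtain Lebesgue measure in the nodes and spacings, restricted to optimal configurations.

Summation by parts gives, at $\theta=0$,
\[
\prod_{|q|<M}b_{M+q}^{2(M-|q|)}=\tau_M\tau_{-M}/\tau_0^2 .
\]
Each of $\tau_{\pm M}$ has a single term. Thus \eqref{eq:tent} is obtained from the following law by conditioning on optimality and tilting by $\tau_0^{-2P/M}\le1$. The spacings $t_q-t_{q-1}$ are independent exponential variables of rates $P(1-|q|/M)$. The two groups of $M$ nodes are independent of them and of each other. With $\bar n=n/P$, each group has density proportional to
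\[
\prod_j\bar n(\lambda_j)\,\exp\Bigl(-\frac PM\sum_{i\ne j}\mathcal K(\lambda_i,\lambda_j)+2P\sum_j(\mathcal K\bar n)(\lambda_j)\Bigr),
\]
where
\[
\mathcal K(\lambda,\lambda')=-\frac12\log\frac{(\lambda-\lambda')^2}{(1+\lambda^2)(1+\lambda'^2)}\ge0 .
\]
The potential $\mathcal K\bar n$ is continuous on $\R\cup\{\infty\}$. By Jensen's inequality for the normalizing constant, the conditional density of one node given the others is at most $Cn$. This gives \eqref{eq:theta}.

The kernel $\mathcal K$ is the logarithmic kernel of the circle. It is the increasing limit of the continuous kernels $-\frac12\log(e^{-2\mathcal K}+\varepsilon)$, which are positive definite on measures of mass zero. Therefore the exponent above is at most $MP\langle\bar n,\mathcal K\bar n\rangle+o(M)$. Its mean under $\bar n^{\otimes M}$ is $MP\langle\bar n,\mathcal K\bar n\rangle+O(1)$. So each group has density at most $e^{o(M)}$ relative to $\bar n^{\otimes M}$. Its empirical measure thus converges to $\bar n$, and by exchangeability any fixed number of nodes become independent with density $\bar n$.

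The untilted law therefore converges strongly to the free configuration. The tilt tends to $1$ in probability, and Lemma~\ref{l:conv} finishes the proof.

(2) Use the notation of Lemma~\ref{l:conv} at $\theta=0$, with $v_+=(v_j)_{j\ge0}$ and $v_-=(v_i)_{i<0}$. The determinant formula for a rank-one perturbation gives
\[
\mathsf b_0^2=\langle v_+,(1+\mathcal M\mathcal M^T)^{-1}v_+\rangle\,\langle v_-,(1+\mathcal M^T\mathcal M)^{-1}v_-\rangle .
\]
The variable $\xi=|v_+|^2|v_-|^2/x\ge1$ does not depend on $x$, and $\mathsf b_0^2\sim x\xi$ as $x\to0$. Let $\Xi$ be the value of $\sum\min(1,\mathcal M_{ji}^2)$ at $x=1$. The bound \eqref{eq:theta} also holds with $x=1$, so $\Xi$ has all moments. On optimal configurations $\|\mathcal M\|^2\le\Xi$, and hence $\mathsf b_0^2\ge x(1+\Xi)^{-2}$. Since $\p(x\le t)=t^P$ for $t\le 1$, dominated convergence gives
\[
\varepsilon^{-2P}\,\p(\mathsf b_0\le\varepsilon,\ \text{optimal})\longrightarrow\E\,\xi^{-P}\in(0,1].\qedhere
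\]
\end{proof}

\subsection{Stable sets and their curves}

Put $r=\lceil\log^2N\rceil$. In this subsection $N$ is large, and the nodes lie in $[-r,r]$ and are $e^{-r}$-separated. The \emph{curve} of a set $S$ at \emph{level} $\kappa\in\R$ is
\[
U_{S,\kappa}(\lambda)=\kappa+2\sum_{l\in S}\log\frac{|\lambda+\mathrm ie^{-2r}-\lambda_l|}{8r},\qquad|\lambda|\le r .
\]
Each term of the sum is $O(r)$. We call $S$ \emph{$R$-stable at level $\kappa$} if
\[
y_j\le U_{S,\kappa}(\lambda_j)+R\quad(j\in S),\qquad y_j\ge U_{S,\kappa}(\lambda_j)-R\quad(j\notin S).
\]
Note that
\begin{equation}\label{eq:depth}
y_j-U_{S,\kappa}(\lambda_j)=\epsilon_j(S)-\kappa+2|S|\log(8r)+O(r).
\end{equation}
Exchanging two atoms shows that a set of size $k$ with at least half the maximal weight is $r^2$-stable at some level. Adding or removing one atom shows that, for each $\kappa$, a maximizer $S_\kappa$ of $w(S)e^{\kappa|S|}(8r)^{-|S|^2}$ over all sets is $r^2$-stable at level $\kappa$.

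\begin{lemma}[Stability of the curve]\label{l:stab}
Let $R\ge r$, and let $S,S'$ be $R$-stable at levels $\kappa,\kappa'$. Suppose that $\kappa=\kappa'$ or that $|S|=|S'|$. Then $S'$ is $CR$-stable at level $\kappa$, and $|U_{S,\kappa}-U_{S',\kappa}|\le CR$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Put $z_l=\lambda_l/(8r)\in[-1/8,1/8]$ and $f(z)=\prod_{l\in S}(z-z_l)/\prod_{l\in S'}(z-z_l)$. At a pole $z_j$ we have $j\in S'\setminus S$, and the two stability inequalities give
\[
2\log|\operatorname{Res}_{z_j}f|\le\kappa'-\kappa+CR .
\]
The symmetric bound holds for $1/f$.

Suppose first that $\kappa=\kappa'$ and, by symmetry, that $d=|S'|-|S|\ge0$. Partial fractions give $|f|\le e^{C_1R}$ at distance at least $e^{-3r}$ from all $z_l$. The function
\[
C_1R-\log|f(z)|-d\log|4z|
\]
is harmonic on $\{|z|\ge1/4\}\cup\{\infty\}$ and nonnegative on the boundary. Its value at infinity is $C_1R-d\log4$. Hence $d\le C_1R$, and Harnack's inequality gives $|1/f|\le e^{CR}$ on the unit circle. The polynomial part of $1/f$ is then bounded by $e^{CR}$ in the unit disc. So is $1/f$ itself, at distance at least $e^{-3r}$ from all $z_l$. Evaluating $f$ at $(\lambda+\mathrm ie^{-2r})/(8r)$ proves the claim.

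Suppose next that $|S|=|S'|$. There is nothing to prove if $S=S'$. Otherwise $f$ and $1/f$ both equal $1$ at infinity and vanish at some $z_l$. Each of them therefore has a residue of modulus at least $e^{-Cr}$. Thus $|\kappa-\kappa'|\le CR$, and the first case applies.
\end{proof}

\section{The band model}\label{s:band}

Assumptions~\ref{ass} hold from now on. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-\alpha})$ for every $\alpha$, uniformly in the parameters. A statement with an error $o(1)$ holds w.o.p.\ if it does so with every fixed positive error. We write $\tO(a)$ for a quantity bounded by $ar^C$. We write $\xi=O^*(a)$ if $\E e^{c|\xi|/a}\le2$; such a variable is $\tO(a)$ w.o.p. Put $\ell_\lambda=\log(2+|\lambda|)$.

Let $(\lambda_j,\psi_j)$ be the normalized eigenpairs of $H$, so that $y_j=-\log\psi_j(1)^2$. Let $\mu_x=\sum_j\psi_j(x)^2\delta_{\lambda_j}$. The \emph{center} of $j$ is a site where $|\psi_j|$ is largest, and $j$ \emph{sits at} $x$ if $\psi_j(x)^2\ge N^{-10}$. The map $H\mapsto(a_k,b_k^2)_k$ is rational and attains every Jacobi matrix. Hence the spectral data have a density, and ground sets are almost surely unique.

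Write $H_I$ for the restriction to a set $I$ of sites, $G_I=(H_I-\lambda)^{-1}$, and $G=(H-\lambda)^{-1}$. We use three standard estimates. They hold for any finite symmetric matrix with fixed off-diagonal entries and independent diagonal entries of bounded density \cite{AM,AW,Mi,CGK}:
\begin{gather}
\E[\mu_x(B)\mid\text{all entries but }H_{xx}]\le C|B|,\label{eq:sa}\\
\E[\,|G(x,x')|^{1/2}\mid\text{all entries but }H_{xx},H_{x'x'}]\le C,\label{eq:fm}\\
\p(\text{two eigenvalues lie in the interval }I)\le C(N|I|)^2 .\label{eq:mi}
\end{gather}
The first has the following consequence, which we call the \emph{transfer principle}. Let $B\subset[-r,r]$ be a random set independent of $H_{xx}$, with $\E|B|=O(N^{-\alpha})$ for every $\alpha$. Then w.o.p.\ no atom sitting at $x$ has its node in $B$.

We apply it to the cofactors $Q_{x'x}(\lambda)=\adj(H-\lambda)_{x'x}$, which do not involve $H_{xx}$. Put
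\[
Y_x(\lambda)=-2\log|Q_{1x}(\lambda)/Q_{xx}(\lambda)|=-2\log|G(1,x)/G(x,x)| .
\]
Since $\adj(H-\lambda_j)=\psi_j\psi_j^T\prod_{l\ne j}(\lambda_l-\lambda_j)$,
\begin{equation}\label{eq:cof}
y_j=Y_x(\lambda_j)-\log\psi_j(x)^2,\qquad y_j^*=\log Q_{1x}(\lambda_j)^2-\log\psi_j(x)^2 .
\end{equation}

\subsection{Estimates at a fixed energy}

\begin{lemma}\label{l:poly}
\begin{enumerate}
\item Let $q\ne0$ be a polynomial in $m$ entries of $H$, of degree at most two in each. If $\|q\|$ is its largest coefficient in modulus, then $\E\exp(c\,|\log(|q(H)|/\|q\|)|)\le C^m$.
\item Let $\Lambda$ be a set of at most $3W$ sites, connected by the edges $|x-x'|\le W$. Let $f,g\in\R^\Lambda$ be unit vectors, let $\Sigma$ be symmetric, all three deterministic, and put $A=H_\Lambda-\Sigma$. Then $\log|g^T\adj(A)f|$ and $\log|\det A|$ lie between $-O^*(1)$ and $C\log(2+\|\Sigma\|)+O^*(1)$.
\end{enumerate}
\end{lemma}

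\begin{proof}
For an entry $\xi$, (H2) gives $\log\frac{|\xi-\zeta|}{1+|\zeta|}=O^*(1)$, uniformly in $\zeta\in\mathbb C$. Factoring proves (1) for $m=1$. In general, substitute the variables one at a time. Given the earlier ones, each substitution changes the logarithm of the largest coefficient by $O^*(1)$.

For (2), it suffices by (1) to bound the largest coefficient from below. The terms of top degree do not depend on $\Sigma$. By compactness in $f,g$, we only need $g^TH_\Lambda^{-1}f\not\equiv0$. Each entry of $H_\Lambda^{-1}$ is a nonzero function, by connectedness. The entries on and above the diagonal scale by different characters under $H_\Lambda\mapsto DH_\Lambda D$, with $D$ diagonal. So they are linearly independent, and $gf^T+fg^T\ne0$ gives the claim.
\end{proof}

Localization at fixed width is known \cite{Sc,MS}. We include a short fractional moment argument because we need uniformity in the energy.

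\begin{proposition}\label{p:lyap}
The function $\gamma$ exists, is continuous, and satisfies $c\ell_\lambda\le\gamma(\lambda)\le C\ell_\lambda$. Uniformly in $\lambda$ and in $x<x'$,
\begin{gather}
\E|G(x,x')|^{1/10}\le Ce^{-c(x'-x)},\qquad \log|G(x,x)|=O^*(\ell_\lambda),\label{eq:dec}\\
Y_{x'}(\lambda)-Y_x(\lambda)=2\gamma(\lambda)(x'-x)+O^*\bigl(\ell_\lambda(x'-x)^{3/4}\bigr).\label{eq:inc}
\end{gather}
\end{proposition}

\begin{proof}
For an interval $I$ of at least $W$ sites, let $\Gamma_I$ be the block of $G_I$ formed by the first $W$ rows and last $W$ columns. If $I$ consists of consecutive intervals $I_1,\Lambda,I_2$ with $|\Lambda|=W$, then
\begin{equation}\label{eq:junction}
\Gamma_I=\Gamma_{I_1}B_1(H_\Lambda-\lambda-\Sigma)^{-1}B_2\Gamma_{I_2}.
\end{equation}
Here $B_1,B_2$ are the triangular blocks of $H$ joining the intervals, and $\Sigma$ is the Schur complement term, which is independent of $H_\Lambda$. We have $\log\|B_i^{\pm1}\|=O^*(1)$, and $\log^+\|\Sigma\|=O^*(1)$ by \eqref{eq:fm}.

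Let $\varphi(|I|)=\E\|\Gamma_I\|^{1/4}$. By \eqref{eq:fm} and \eqref{eq:junction}, $\varphi\le C$ and $\varphi(M_1+W+M_2)\le C\varphi(M_1)\varphi(M_2)$. Fix $\varepsilon>0$. With probability tending to one as $|I|\to\infty$, all entries across some cut in the middle third of $I$ are smaller than $\varepsilon$. Condition on the off-diagonal entries and use the resolvent identity at this cut. Cauchy--Schwarz and \eqref{eq:fm} bound the conditional mean of $\|\Gamma_I\|^{1/4}$ by $C\varepsilon^{1/4}$. Thus $\varphi(M)\to0$ uniformly in $\lambda$. Also $\varphi(W)\le C|\lambda|^{-1/4}$ for large $|\lambda|$. Iteration gives $\varphi(M)\le e^{-c\ell_\lambda M}$ for $M\ge C$. The resolvent identity at both ends of the interval $(x,x')$, with H\"older's inequality, gives the first part of \eqref{eq:dec}. The second is Lemma~\ref{l:poly}(2) with $\Lambda=\{x\}$.

Put $\mathcal L(I)=-\log\|\Gamma_I\|$. In \eqref{eq:junction}, apply Lemma~\ref{l:poly}(2) to the leading singular vectors of $\Gamma_{I_1}B_1$ and $B_2\Gamma_{I_2}$. This gives
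\[
\mathcal L(I)=\mathcal L(I_1)+\mathcal L(I_2)+O^*(\ell_\lambda).
\]
The same lemma gives $\mathcal L(I)=O^*(\ell_\lambda)$ for $|I|\le3W$. Hence $\mathcal L(I)=O^*(\ell_\lambda|I|)$, and $\E\mathcal L(I)=\gamma(\lambda)|I|+O(\ell_\lambda)$ for some $\gamma(\lambda)\le C\ell_\lambda$. The means are continuous in $\lambda$, so $\gamma$ is too. Jensen's inequality gives $\gamma\ge c\ell_\lambda$. Cutting $I$ into about $|I|^{1/2}$ independent pieces and using Bernstein's inequality, we get
\[
\mathcal L(I)=\gamma(\lambda)|I|+O^*(\ell_\lambda|I|^{3/4}).
\]
Finally, factor $G(1,x)$ in the same way, first at the block $[x-W+1,x]$ and then at $[1,W]$. This gives $Y_x=2\mathcal L([W+1,x-W])+O^*(\ell_\lambda)$ for $x\ge3W$. For smaller $x$, Lemma~\ref{l:poly}(2) gives $Y_x=O^*(\ell_\lambda)$. This identifies $\gamma$ with the limit in the introduction and proves \eqref{eq:inc}.
\end{proof}

\subsection{The atoms and their perturbations}

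Let $\rho_N$ be the density of the mean spectral measure of $H_I$ at the midpoint of an interval $I$ of $2r^2+1$ sites. By \eqref{eq:sa}, $\rho_N\le C$. Counting paths bounds the $2q$th moments of $\rho_N$ and of every $\E\mu_x$ by $(Cq)^q$, and each moment of $\rho_N$ is eventually constant. So $\rho_N$ converges weakly to a bounded density with Gaussian tails. The same path expansion identifies it with the limiting spectral density $\rho$. We use the same symbols for densities and for their measures.

\begin{lemma}\label{l:atoms}
The following hold w.o.p.
\begin{enumerate}
\item The nodes lie in $[-r,r]$ and are $e^{-r}$-separated. Each interval $I$ with $|I|\ge N^{-1/4}$ contains at most $CN|I|$ of them.
\item If $j$ sits at $x$, then $|\psi_j(x')|\le e^{r-c|x-x'|}$ for all $x'$, and $y_j=2\gamma(\lambda_j)x+\tO(N^{3/4})$. Moreover $\lambda_j$ is at distance at least $e^{-r}$ from all complex zeros of $Q_{1x}$ and $Q_{xx}$.
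\item $N^{-1}\sum\lambda_j^2\le C$, and $N^{-1}\sum\delta_{(\lambda_j,y_j/N)}$ is within $o(1)$, in the weak topology, of $n(\lambda)\ind\{0<y<2\gamma(\lambda)\}\,d\lambda\,dy$.
\item Let $\Lambda=[x-r^2,x+r^2]\subset[1,N]$. The conditional mean of $\mu_x$, given the entries outside $\Lambda\times\Lambda$, is within Kolmogorov distance $N^{-10}$ of $\rho_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence of (1) follows from (H2) and \eqref{eq:mi}. The second follows from \eqref{eq:sa} and the bounded differences inequality, since one row changes an eigenvalue count by $O(1)$.

For (2), apply the transfer principle to Proposition~\ref{p:lyap} and to the $e^{-r}$-neighborhood of the zeros. Use \eqref{eq:cof}, $Y_1=0$, and $\psi_j(x')/\psi_j(x)=(Q_{x'x}/Q_{xx})(\lambda_j)$.

A fixed moment of $\mu_x$ depends only on boundedly many entries near $x$. Hence $N^{-1}\sum_x\mu_x\otimes\delta_{x/N}$ is w.o.p.\ close to the product of $\rho$ and Lebesgue measure on $[0,1]$, with bounded second moment. Together with (2), this proves (3).

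By (2), $\sum_j|\psi_j(x)\psi_j(x')|\le e^{-cr^2}$ for $x'$ near the boundary of $\Lambda$. By Duhamel's formula, the Fourier transforms of $\mu_x$ and of the spectral measure of $H_\Lambda$ at $x$ then differ by at most $|t|e^{-cr^2}$. So w.o.p.\ their L\'evy distance is at most $e^{-cr^2}$. Take conditional means and use $\rho_N\le C$ to obtain (4).
\end{proof}

By (2), an interval of $M$ sites contains at most $2M+4r^2$ centers. Now let $H'$ have the law of $H$, and suppose that $H-H'$ is supported on $\Lambda\times\Lambda$, for a nonempty and possibly random set $\Lambda$. Primes refer to $H'$. Call a site $x$ \emph{free} if $H_{xx}$ is independent of the family formed by $\Lambda$ and all entries of $H,H'$ in positions other than $(x,x)$.

\begin{lemma}\label{l:comp}
\begin{enumerate}
\item For each fixed $\lambda$, w.o.p.\ $\log|Q'_{x'x}(\lambda)/Q_{x'x}(\lambda)|=O(r|\Lambda|)$. W.o.p.\ this also holds at $\lambda=\lambda_j$ whenever $j$ sits at a free site $x$.
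\item W.o.p.\ every atom of $H$ with center at distance at least $r^2$ from $\Lambda$ has a unique \emph{partner} in $H'$, whose node and eigenvector are within $e^{-cr^2}$ of its own, up to the sign of the eigenvector. If the center is free, their heights and dual heights differ by $O(r|\Lambda|)$.
\item Let $H'$ be obtained by independently resampling $H_\Lambda$, for a fixed interval $\Lambda$ of at most $5r^3$ sites. W.o.p., for every set $S$ that is $r^2$-stable at a level $\kappa$, there is a set $S'$ of atoms of $H'$ that is $\tO(1)$-stable at level $\kappa$, with $\bigl||S'|-|S|\bigr|\le r^{10}$ and $U'_{S',\kappa}=U_{S,\kappa}+\tO(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $F$ of entries, let $\|Q\|_F$ be the largest coefficient of a cofactor, viewed as a polynomial in these entries. By Lemma~\ref{l:poly}(1), the bound $|\log(|Q|/\|Q\|_F)|\le r|F|$ fails with probability at most $(Ce^{-cr})^{|F|}$. So w.o.p.\ it holds for all $F$ at once, for both matrices. If $F$ consists of the $O(|\Lambda|)$ band entries in $\Lambda\times\Lambda$, then $\|Q\|_F=\|Q'\|_F$. This and the transfer principle prove (1).

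In (2), $\|(H'-\lambda_j)\psi_j\|\le e^{-cr^2}$, and the separation of the nodes of $H'$ gives the partner. By Lemma~\ref{l:atoms}(2), moving the node by $e^{-cr^2}$ changes the logarithms of the cofactors in \eqref{eq:cof} by $O(e^{-cr^2})$. Now use (1).

In (3) every site is free, and $O(r^3)$ atoms lack a partner. Let $S'$ consist of the partners of the members of $S$, together with the atoms of $H'$ that have no partner and lie below $U_{S,\kappa}$.
\end{proof}

\section{Counting atoms near the curve}\label{s:count}

\subsection{The macroscopic curve}

Fix $s\in(0,1)$, and let $k/N\to s$. Constants may depend on $s$.

\begin{proposition}\label{p:macro}
Problem \eqref{eq:us} has a unique solution. It is positive and strictly increasing in $s$ at every point, and $u_s<2\gamma$ everywhere for small $s$. W.o.p., every set $S$ of size $k$ that is $r^2$-stable at a level $\kappa$ satisfies
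\begin{equation}\label{eq:macro}
U_{S,\kappa}(\lambda)/N=u_s(\lambda)+o(\ell_\lambda)\qquad\text{uniformly for }|\lambda|\le r .
\end{equation}
In particular $U_{S,\kappa}\ge cN$.
\end{proposition}

\begin{proof}
Take a sequence of matrices satisfying Lemma~\ref{l:atoms}, and a sequence of such sets. Along a subsequence, $N^{-1}\sum_{j\in S}\delta_{\lambda_j}$ converges to a density $\nu\le\rho$ of mass $s$. By parts (1) and (3) of that lemma, the functions $\lambda'\mapsto\log|\lambda+\mathrm ie^{-2r}-\lambda'|-\ell_\lambda$ are uniformly integrable for the empirical measures. Thus
\[
U_{S,\kappa}(\lambda)/N=c_N+2\int\log|\lambda-\lambda'|\,\nu(\lambda')\,d\lambda'+o(\ell_\lambda).
\]
The constants $c_N$ stay bounded, since otherwise stability would force $s\in\{0,1\}$. Pass to a further subsequence along which they converge. Stability and Lemma~\ref{l:atoms}(3) show that the limit $u$ satisfies $\nu=n\min(u^+,2\gamma)$. So it solves \eqref{eq:us}.

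Let $(u,\nu)$ and $(u',\nu')$ be solutions with masses $0\le s<s'$, where for $s=0$ we take $(0,0)$. Extend $h=u'-u$ to $\mathbb C$ as a logarithmic potential. It is H\"older continuous, harmonic off $\R$, and tends to $+\infty$. So it has a minimum at a real point $\lambda_0$, and Harnack's inequality gives $h(\lambda_0+\mathrm it)-h(\lambda_0)\ge ct$ for small $t>0$. If $h(\lambda_0)\le0$, then $\nu'-\nu\le nh^+\le C|\lambda-\lambda_0|^{1/2}$, and
\[
h(\lambda_0+\mathrm it)-h(\lambda_0)=\int\log\Bigl(1+\frac{t^2}{(\lambda-\lambda_0)^2}\Bigr)(\nu'-\nu)\,d\lambda\le Ct^{3/2}.
\]
This is a contradiction. Hence $h>0$, which proves positivity and monotonicity.

If the masses are equal, then $\int h\,(\nu'-\nu)\ge0$. Since the logarithmic energy is positive definite on measures of mass zero, $\nu=\nu'$ and $h$ is constant. As $s<1$, the set $\{0<u<2\gamma\}$ has positive $\rho$-measure, and this forces $h=0$. Uniqueness gives \eqref{eq:macro}.

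Finally, Cauchy--Schwarz gives $u_s=c_s+2s\ell_\lambda+O(\sqrt s)$, uniformly in $s$ and $\lambda$. The mass condition forces $\limsup_{s\to0}c_s\le0$. Since $\gamma\ge c\ell_\lambda$, we have $u_s<2\gamma$ for small $s$.
\end{proof}

The sets $\{u_s=2\gamma\}$ are disjoint, so all but countably many are $\rho$-null. \emph{From now on we assume that $\rho(u_s=2\gamma)=0$}, and we put $P=\int n_s>0$.

\subsection{The mesoscopic count}

We use the scales
\[
K=(\log N)^{1/5},\qquad L=\lceil e^{(\log N)^{1/4}}\rceil,\qquad T=L^{10},\qquad\eta=e^{-(\log N)^{1/2}} .
\]
In the list $r,\ e^K,\ L,\ e^{K^2},\ 1/\eta,\ N$, each term is eventually smaller than any fixed positive power of the next.

\begin{proposition}\label{p:count}
Fix $\beta<\beta'$. W.o.p., for every set $S$ of size $k$ that is $r^2$-stable at a level $\kappa$, every interval $I$, and every $h\in[L,T^{50}]$, the curve $U=U_{S,\kappa}$ satisfies
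\begin{align}
\#\{j:\lambda_j\in I,\ |y_j-U(\lambda_j)|\le h\}&\le Ch\bigl(\rho_N(I)+h^{-1/9}\bigr),\label{eq:upper}\\
\#\{j:\lambda_j\in I,\ \beta L\le y_j-U(\lambda_j)\le\beta'L\}&=L\Bigl((\beta'-\beta)\int_In_s+o(1)\Bigr).\label{eq:lln}
\end{align}
\end{proposition}

\begin{proof}
We use exchangeable pairs, in the spirit of Chatterjee \cite{Ch}. Fix $\kappa$, $t_*\in\R$, an interval $I\subset[-r,r]$, and $h\in[L^{1/2},T^{50}]$. For now $U$ is the curve of the maximizer $S_\kappa$ at level $\kappa$. Put $\chi(t)=(2h)^{-1}e^{-|t-t_*|/h}$ and
\[
X=\sum_{\lambda_j\in I}\chi(y_j-U(\lambda_j)),\qquad
\overline X=\sum_{x=1}^N\int_I\chi(Y_x-U)\,\rho_N\,d\lambda,\qquad Z=X-\overline X .
\]
A shift by $\tO(1)$ multiplies $\chi$ by $1+\tO(1/h)$. By Fubini's theorem, an estimate valid w.o.p.\ at each fixed energy holds w.o.p.\ outside a set of energies of measure $N^{-10}$.

\emph{The compensator.} Cut $[1,N]$ into blocks of length about $h^{1/2}$ and apply \eqref{eq:inc}. The sum over $x$ becomes a Riemann sum, and w.o.p.
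\begin{equation}\label{eq:comp}
\overline X=\int_I\frac{\rho_N(\lambda)}{2\gamma(\lambda)}\int_0^{Y_N(\lambda)}\chi(y-U(\lambda))\,dy\,d\lambda+\tO(h^{-1/8})\le C .
\end{equation}

\emph{Resampling.} Let $H^x$ be $H$ with its restriction to $[x-r^2,x+r^2]\cap[1,N]$ resampled. A superscript $x$ refers to this matrix. Put $\varphi_x=\ind_I\,\chi(Y_x^x-U^x)$, a function of $H^x$ alone. Lemmas~\ref{l:comp}(3) and \ref{l:stab} give $U^x=U+\tO(1)$ w.o.p. Insert $1=\sum_x\psi_j(x)^2$ in $X$, and use \eqref{eq:cof} and Lemma~\ref{l:comp}(1). W.o.p.,
\[
X=(1+\tO(1/h))\sum_x\mu_x(\varphi_x)+O(N^{-8}).
\]
Also $Z^x=Z+\tO(1/h)(1+|Z|)$ w.o.p. Indeed, partners contribute equally up to a factor $1+\tO(1/h)$, except for at most two whose nodes cross an endpoint of $I$. Each of the $\tO(1)$ remaining atoms contributes at most $1/h$. Lemma~\ref{l:comp}(1) handles $\overline X$.

The function $\exp(Y_x^x-U^x)$ is rational of degree $O(N)$, so $\varphi_x$ has total variation $O(N)$. Lemma~\ref{l:atoms}(4) then gives, w.o.p.,
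\[
\sum_x\E[\mu_x(\varphi_x)\mid H^x]=\overline X+\tO(1/h).
\]
Here each of the $2r^2$ sites near the ends contributes at most $1/h$.

\emph{Concentration.} Put $\varepsilon=h^{-1/4}$ and fix $\alpha$. Let $F$ equal $1$ on $(-\infty,\varepsilon]$, equal $N^\alpha$ on $[2\varepsilon,\infty)$, and have linear logarithm in between. Then $F(Z^x)=(1+O(\varepsilon^2))F(Z)$ w.o.p. Since $F(Z^x)$ is a function of $H^x$, the last two displays yield
\[
\E[ZF(Z)]\le C\varepsilon^2\,\E[(1+|Z|)F(Z)]+1 .
\]
For $Z\ge\varepsilon$ we have $Z-C\varepsilon^2(1+Z)\ge\varepsilon/2$, and always $|Z|\le N$. Hence $\varepsilon N^\alpha\,\p(Z\ge2\varepsilon)\le CN$. The same argument applies to $-Z$. So $|Z|\le2h^{-1/4}$ w.o.p.

\emph{Conclusion.} Take a union bound over integer $\kappa,t_*,h$ of size at most $N^2$, and over intervals with endpoints in $N^{-1}\Z$. A set $S$ as in the statement has $|\kappa|\le N^2$. By Lemma~\ref{l:stab}, its curve is within $O(r^2)$ of a curve just treated. Taking $t_*=0$ gives \eqref{eq:upper}.

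For \eqref{eq:lln}, take $h=\lceil L^{1/2}\rceil$ and $t_*=O(L)$. We have $Y_N/N\to2\gamma$, and $U/N\to u_s>0$. So the inner integral in \eqref{eq:comp} tends to $\ind\{u_s<2\gamma\}$ in $\rho_N$-measure, and $X=\int_In_s+o(1)$. Now sum over the integers $t_*\in[\beta L,\beta'L]$. The two endpoints cause an error $O(h)$.
\end{proof}

Let $S_*$ be the ground set of size $k$. Choose measurably a level $\kappa_*$ at which it is $r^2$-stable, and let $U_*$ be its curve. The \emph{depth} of an atom is $d_j=y_j-U_*(\lambda_j)$.

\begin{corollary}\label{c:rigid}
W.o.p., if $R\ge L$ and $S$ is $R$-stable at level $\kappa$, with $\bigl||S|-k\bigr|\le r^{10}$, then $|U_{S,\kappa}-U_*|\le CR$.
\end{corollary}

\begin{proof}
By \eqref{eq:lln}, both $S_*$ and its complement contain at least $cL$ atoms with $|d_j|\le L$. Add or remove some of them to obtain a set $S'$ of size $|S|$. It is $2L$-stable at level $\kappa_*$, and its curve there is $U_*+\tO(1)$. By Lemma~\ref{l:stab}, it is also $CR$-stable at level $\kappa$, and $|U_{S',\kappa}-U_{S,\kappa}|\le CR$. Since $S'$ has both members and nonmembers with $|d_j|\le L$, we get $|\kappa-\kappa_*|\le CR$.
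\end{proof}

\begin{lemma}[Separation]\label{l:sep}
Let $\mathcal V=\{j:|d_j|\le LT\}$. With probability tending to one, the nodes of $\mathcal V$ lie in $[-K,K]$ and are $T^{-3}$-separated.
\end{lemma}

\begin{proof}
Put $h=LT$. Let $H^x$ be obtained by resampling a box around $x$ of radius $r^2$ or $2r^3$, as specified below. Put
\[
A_x=\{\lambda\in[-r,r]:|Y^x_x(\lambda)-U_*^x(\lambda)|\le2h\}.
\]
This set is a function of $H^x$, and is a union of $O(N)$ intervals. Lemma~\ref{l:comp}(3) and Corollary~\ref{c:rigid} give $|U_*^x-U_*|\le CL$ w.o.p. Hence w.o.p.\ every $j\in\mathcal V$ that sits at $x$ has $\lambda_j\in A_x$. By \eqref{eq:inc}, w.o.p.\ $\sum_x\ind_{A_x}\le Ch$ outside a set of measure $N^{-10}$.

We consider three kinds of offending atoms. For each kind we find sets $B_x$ such that $\lambda_j\in B_x$ whenever an offending $j$ sits at $x$. The number of these atoms is then at most $2\sum_x\mu_x(A_x\cap B_x)$, and we bound the mean of this sum, up to $o(1)$.

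\emph{Large nodes.} Use radius $r^2$ and $B_x=\{|\lambda|>K\}$. Lemma~\ref{l:atoms}(4) and the Gaussian tails give the bound $Che^{-cK^2}$.

\emph{Close nodes with centers at most $r^3$ apart.} Use radius $2r^3$. Let $B_x$ be the $2T^{-3}$-neighborhood of the spectrum of $H$ restricted to the box with $x$ removed. A combination of the two eigenvectors that vanishes at $x$ is an approximate eigenvector of this restriction, so $\lambda_j\in B_x$. The set $B_x$ is independent of $(H_{xx},H^x)$, and $\p(\lambda\in B_x)\le Cr^3T^{-3}$ by \eqref{eq:sa}. A second use of \eqref{eq:sa} gives the bound $Cr^4hT^{-3}$.

\emph{Close nodes with centers more than $r^3$ apart.} Use radius $r^2$. Let $B_x$ be the $2T^{-3}$-neighborhood of the nodes of $H^x$ that have depth in $[-2h,2h]$ and center at distance at least $r^3/2$ from $x$. It is independent of $H_{xx}$. W.o.p.\ all the $B_x$ lie in the $3T^{-3}$-neighborhood of the nodes of $H$ with $|d_j|\le3h$. This set has measure at most $ChT^{-3}$ by \eqref{eq:upper}. So \eqref{eq:sa} gives the bound $Ch^2T^{-3}$.

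All three bounds tend to zero.
\end{proof}

\section{The local limit and the role of weak sites}\label{s:weak}

When $W\ge2$, a site can be almost decoupled without cutting the band. If its diagonal entry is $z$, such a site in effect multiplies the spectral measure by $(\lambda-z)^2$. This is the same factor as in a step of the QR algorithm with shift $z$. Small changes of many such entries supply the independent noise that we need.

\subsection{Weak sites}

Put $m=T^{20}$. By (H2), the density $p_0$ is a mixture in which the uniform law on $[-2K,2K]$ has mass at least $e^{-CK^2}$. Realize each diagonal entry by first tossing a coin to select the component.

A \emph{candidate} is a site $v\le N^{1/2}$ divisible by $10W$. It is \emph{weak} if its coin selects the uniform law and its $2W$ off-diagonal entries are at most $\eta$ in modulus. Candidates are weak independently, with probability $N^{-o(1)}$. So w.o.p.\ there are at least $m$ weak sites; otherwise we perform no resampling below. Let $v_1,\dots,v_m$ be the first $m$, and put $z_l=H_{v_lv_l}$. Let $\mathcal E$ be generated by the coins and the off-diagonal entries of the candidates. Given $\mathcal E$, the $z_l$ are independent and uniform.

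Divide $[-2K,2K]$ into $T^{18}$ cells of length $\delta=4KT^{-18}$. W.o.p.\ each cell contains between $T^2/2$ and $2T^2$ of the $z_l$. We define two further matrices, both with the law of $H$.
\begin{itemize}
\item In $H'$, each $z_l$ is replaced by an independent uniform point $z_l'$ of its cell.
\item In $H^\circ$, each $z_l$ is resampled on all of $[-2K,2K]$. All entries with both indices in one of the sets $[v_l-2W,v_l+2W]\setminus\{v_l\}$ are resampled too.
\end{itemize}

Call an atom of $H$ \emph{late} if its center exceeds $N^{2/3}$. W.o.p.\ late atoms have partners in $H'$, and we give partners the same label. We label the remaining $O(N^{2/3})$ atoms of $H'$ arbitrarily by the remaining labels. In both matrices these remaining atoms have height $o(N)$, whereas $U_*\ge cN$. So they belong to $S_*$, and lie at least $cN/2$ below the curve of $(S_*,\kappa_*)$ in both matrices. Let $S$ be any set containing them. The second formula in \eqref{eq:eps} and Lemma~\ref{l:comp}(2) give, for late $j$,
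\begin{equation}\label{eq:shift}
\epsilon'_j(S)-\epsilon_j(S)=y_j^*-y_j^{*\prime}+O(e^{-cr^2})=\tO(m).
\end{equation}
The same statements hold for $H^\circ$.

\begin{lemma}\label{l:weak}
Put $\phi(\lambda)=2\sum_{l=1}^m\log|(z'_l-\lambda)/(z_l-\lambda)|$. With probability tending to one, every atom with $|d_j|\le m^2$ satisfies
\[
y_j^{*\prime}-y_j^*=\phi(\lambda_j)+O(T^{-5}),\qquad\phi(\lambda_j)=\tO(T).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, the set $S_*$ is $\tO(m)$-stable for $H^\circ$. By Corollary~\ref{c:rigid}, the atoms in question therefore have depth in $[-2m^2,2m^2]$ for $H^\circ$. There are $O(m^2)$ such atoms, and their centers exceed $N^{2/3}$. Condition on $H^\circ$ and $\mathcal E$, and let $\lambda$ and $x$ be the node and center of one of them. The entries of $H$ that were resampled in $H^\circ$ are now independent of $\lambda$ and $x$.

Let $\widehat H$ be $H$ with the site $x$ deleted, and let $\mathbf c$ be the deleted column. Then $Q_{1x}(\lambda)=-e_1^T\adj(\widehat H-\lambda)\mathbf c$. We delete $v_1,\dots,v_m$ from $\widehat H$ one at a time and follow this expression.

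Consider the step $v=v_l$. Put $\Lambda=[v-W,v+W]\setminus\{v\}$. \emph{This set is connected because $W\ge2$.} Let $O$ consist of the remaining sites outside $[v-W,v+W]$. The matrix $H_O-\lambda$ is almost surely invertible, by \eqref{eq:sa} for $H^\circ$ at $x$. It does not couple the two sides of $v$, and $v$ has no neighbor in $O$. Put
\[
A=H_\Lambda-\lambda-H_{\Lambda O}G_OH_{O\Lambda},\qquad g=H_{\Lambda O}G_Oe_1,\qquad f=H_{\Lambda O}G_O\mathbf c,
\]
and let $\mathbf w\in\R^\Lambda$ be the column of $v$, so that $|\mathbf w|\le C\eta$. Up to the common factor $-\det(H_O-\lambda)$, the expressions before and after deleting $v$ are
\[
(z_l-\lambda)\,g^T\adj\Bigl(A-\frac{\mathbf w\mathbf w^T}{z_l-\lambda}\Bigr)f\qquad\text{and}\qquad g^T\adj(A)f .
\]
The vectors $f,g$ do not depend on $H_\Lambda$. Apply Lemma~\ref{l:poly}(2), and apply \eqref{eq:fm} at the sites of $O$ adjacent to $\Lambda$. With conditional probability $1-O(\eta^c)$,
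\[
|g^T\adj(A)f|\ge\eta^{1/4}|f||g|,\qquad(1+\|A\|)^{2W}\le\eta^{-1/4},\qquad|z_l-\lambda|\ge\eta^{1/4}.
\]
The first expression is then the second times $(z_l-\lambda)(1+O(\eta))$.

The matrix $H'$ has the same conditional law as $H$, and the two agree once all $v_l$ are deleted. So, with conditional probability $1-O(m\eta^c)$,
\[
\log Q'_{1x}(\lambda)^2-\log Q_{1x}(\lambda)^2=\phi(\lambda)+O(m\eta).
\]
The terms of $\phi(\lambda)$ are independent and symmetric. A cell at distance $i\delta$ from $\lambda$, with $i\ge1$, gives a term $O(1/i)$, and the nearest cells give terms $O^*(1)$. Thus the $p$th absolute moment of a term is at most $C^pp!\,T^{-18}$ for $p\ge2$. Bernstein's inequality gives $\phi(\lambda)=\tO(T)$ w.o.p.

Since $m^3\eta^c\to0$, we may take a union bound over the atoms. Replacing $\lambda$ by the node of the partner in $H$ or $H'$ costs $O(e^{-cr^2})$, by Lemma~\ref{l:atoms}(2). Formula \eqref{eq:cof} completes the proof.
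\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We prove (2) for $H'$, which has the law of $H$. Apart from the identities for conditional laws, the assertions below hold with probability tending to one.

\smallskip
\emph{Step 1: independent heights.} By \eqref{eq:upper}, $|\mathcal V|\le CLT$. To each $j\in\mathcal V$ assign the second cell to the right of the cell containing $\lambda_j$. By Lemma~\ref{l:sep}, these cells exist and are distinct. Let $\phi_j$ be the sum $\phi(\lambda_j)$ without the terms from the cells assigned to other atoms. Then
\[
|\phi_j-\phi(\lambda_j)|\le C|\mathcal V|\,T^2\,\delta\,T^3\le T^{-5}.
\]
Let $\mathcal F$ be generated by $H$, by $\mathcal E$, and by the $z'_l$ in unassigned cells. Given $\mathcal F$, the $\phi_j$ are independent.

Up to a constant, each $\phi_j$ is a sum of at least $T^2/2$ independent variables with density proportional to $e^{t/2}$ on an interval. The length of this interval lies between $2\log\frac32$ and $2\log2$. The density of a sum of three of them is $e^{t/2}$ times a quadratic spline, so its Fisher information $\mathcal I$ is bounded. Stam's inequality \cite{St} states that $1/\mathcal I$ is superadditive over independent summands. Hence $\mathcal I(\phi_j)\le CT^{-2}$.

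Define an \emph{auxiliary measure} with the nodes of $H$ and the heights
\[
\tilde y_j=y_j-\phi_j\quad(j\in\mathcal V),\qquad\tilde y_j=y_j\quad(j\notin\mathcal V).
\]
Let $g_j$ be the conditional density of $\tilde y_j$, for $j\in\mathcal V$. If $\xi$ has density $g$, Cauchy--Schwarz gives
\[
\E\sup_{|t|\le h}\Bigl|\sqrt{g(\xi+t)/g(\xi)}-1\Bigr|^2\le2h^2\int|(\sqrt g)'|^2\le h^2\,\mathcal I(\xi).
\]
Take $h=3L/P$. Since $|\mathcal V|L^6T^{-2}\to0$, we obtain
\begin{equation}\label{eq:flat}
g_j(\tilde y_j+t)/g_j(\tilde y_j)=1+O(L^{-2})\qquad\text{for all }j\in\mathcal V,\ |t|\le3L/P .
\end{equation}

\smallskip
\emph{Step 2: comparison with $H'$.} Let $\widetilde S$ be the ground set of the auxiliary measure; it is almost surely unique. Consider the distances from the curve of $(S_*,\kappa_*)$, for the auxiliary measure and for $H'$. By \eqref{eq:depth}, \eqref{eq:shift} and Lemma~\ref{l:weak}, they differ from $d_j$ by $\tO(T)$ when $|d_j|\le m^2$, and by $\tO(m)$ for the other late atoms. So $S_*$ is $\tO(T)$-stable at level $\kappa_*$ for both measures.

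By Lemma~\ref{l:stab}, both $\widetilde S$ and the ground set of $H'$ agree with $S_*$ outside $\mathcal V$. Moreover, for both measures, $\widetilde S$ is $\tO(T)$-stable at level $\kappa_*$, and the atoms outside $\mathcal V$ are at distance at least $LT/2$ from its curve.

For $j\in\mathcal V$ and any $S$ agreeing with $S_*$ outside $\mathcal V$, the two values of $\epsilon_j(S)$ differ by $O(T^{-5})$. The ratios $w(S)/w(S_*)$ for the two measures thus agree up to a factor $1+o(1)$. Hence $\widetilde S$ has at least half the maximal weight for $H'$. It is therefore $r^2$-stable for $H'$ at some level $\kappa$, and Proposition~\ref{p:count} applies to it. In particular it has members and nonmembers within $L$ of its curve, so $\kappa-\kappa_*=\tO(T)$. All atoms within $O(L)$ of this curve then belong to $\mathcal V$.

Now take the configuration $(\lambda_j,t_j)$ of $\widetilde S$ for the auxiliary measure, without normalizing $t_0$. Let $\mathcal A_-$ be the set of atoms with indices in $[-L,-1]$, and $\mathcal A_+$ the set with indices in $[0,L-1]$. Put $\mathcal A=\mathcal A_-\cup\mathcal A_+$, $t^-=t_{-L-1}$ and $t^+=t_L$. By \eqref{eq:depth}, Proposition~\ref{p:count} and the above:
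\begin{itemize}
\item[(a)] $\mathcal A\subset\mathcal V$, and $(t^+-t^-)/(2L)=1/P+o(1)$;
\item[(b)] the empirical law of the nodes of $\mathcal A_\pm$ is within $o(1)$ of $n_s/P$;
\item[(c)] this law gives every interval $I$ mass at most $C(\rho_N(I)+L^{-1/9})$.
\end{itemize}

\smallskip
\emph{Step 3: the conditional law.} Condition on $\mathcal F$, on $\widetilde S$, on the unordered sets $\mathcal A_\pm$, and on the heights $\tilde y_j$ for $j\notin\mathcal A$. These data determine $t^\pm$, and whether (a)--(c) hold. For fixed $\widetilde S$, each $t_j$ is a translate of $\tilde y_j$. So $(t_j)_{j\in\mathcal A}$ has conditional density proportional to $\prod_{j\in\mathcal A}g_j$, restricted to the optimal configurations in the cube $(t^-,t^+)^{\mathcal A}$. By \eqref{eq:flat}, this product is constant on the cube up to a factor $1+O(1/L)$. This too is a property of the conditioning data.

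Recall that optimality puts $\mathcal A_-$ below $\mathcal A_+$. Up to $o(1)$ in total variation, the conditional law is therefore the following law, conditioned on optimality. Take $2L$ independent uniform points of $(t^-,t^+)$. Attach the nodes of $\mathcal A_-$ to the lower $L$ points and those of $\mathcal A_+$ to the upper $L$ points, in independent uniformly random orders. Keep the other atoms fixed.

Fix any sequence of conditioning data satisfying (a)--(c), Lemma~\ref{l:atoms}(1) and the conclusion of Lemma~\ref{l:sep}. We claim that this law converges strongly to the free configuration for $n_s$. The coordinates converge by (a) and (b). For indices $-L\le i<0\le j<L$ and a small fixed $\sigma>0$, (c) and Lemma~\ref{l:sep} give
\[
\E|\lambda_i-\lambda_j|^{-4\sigma}\le C+CL^{-1/9}T^{12\sigma}\le C,\qquad
\E e^{|\lambda_i|}+\E e^{|\lambda_j|}\le C+CL^{-1/9}e^K\le C .
\]
For uniform order statistics, $\E e^{\sigma(t_i-t_j)}\le Ce^{-c(j-i)}$. So \eqref{eq:theta} holds for these pairs. For all other pairs $t_j-t_i\ge cL$ with probability tending to one, and their total contribution to $\Theta$ is at most $N^2e^{Cr-cL}\to0$. This proves the claim.

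By Lemma~\ref{l:conv}(2), the configuration of $\widetilde S$ for the auxiliary measure converges strongly to the free configuration conditioned to be optimal.

\smallskip
\emph{Step 4: conclusion.} Consider the configuration of $\widetilde S$ for $H'$, with the same numbering. On $\mathcal V$, its nodes differ from the auxiliary ones by $O(e^{-cr^2})$, and its $t_j$ differ by $O(T^{-5})$. By Step 2, pairs involving an atom outside $\mathcal V$ contribute $o(1)$ to $\Theta$. So it has the same strong limit. Identity \eqref{eq:heine} and Lemma~\ref{l:conv}(1) now prove part (2).

For part (1), note that $H^ie_1$ is supported on $[1,Wi+1]$. Hence the entries $a_i,b_i$ with $i\le k+q$ depend only on the restriction of $H$ to $[1,W(k+q)+1]$. If $N-Wk\to\infty$, we may thus replace $N$ by $\lfloor k/s\rfloor$, for any fixed $s<1/W$, without changing the law of a fixed window for large $k$. For small $s$ we have $u_s<2\gamma$ everywhere, by Proposition~\ref{p:macro}. Such an $s$ is not exceptional, and $n_s=n$. \qed

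\section*{Remarks and open questions}

\begin{remark}[Width one]
For $W=1$ the reduction only removes signs, and the limit is the independent model one started with. The hypothesis $W\ge2$ enters the proof only once, through the connectedness of $\Lambda$ in Lemma~\ref{l:weak}.
\end{remark}

\begin{question}[Other entry laws]
The proof uses bounded densities, small off-diagonal entries, and diagonal entries that can approach any point of the spectrum. Does Theorem~\ref{main} hold for bounded or discrete entries, such as independent signs?
\end{question}

\begin{question}[Growing width]
The case $W\to\infty$ raised in \cite{P09} is not treated here. The localization length is then expected to have order $W^2$, while the $\chi$ variables of \cite{DE} have order $N$ degrees of freedom.  Does the reduction pass from the laws $\G_n$ to the Dumitriu--Edelman model when $W$ has order $\sqrt N$?
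\end{question}

\end{document}
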